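# The Price of Past Mistakes: Greedy Value Iteration without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Keywords:** exploration-free, linear realizability, error amplification, experience replay.

## Summary

An agent that never explores still learns from off-policy data, because it remembers actions it has since abandoned. We ask what these data cost when only the optimal action-value function is linear. For greedy Least-Squares Value Iteration (LSVI) with horizon $H$, feature diversity $\lambda_0$ and a margin, the worst-case cost is $(1/\lambda_0)^{(1+o(1))\sqrt H}$.

## Contribution(s)

1. A regret bound for unmodified greedy LSVI without Bellman completeness, with a burn-in of $(30/\lambda_0)^{\sqrt H}$ times a polynomial.
   **Context:** Civitavecchia & Papini (2025) assume completeness. Without it, offline data can amplify errors exponentially in $H$ (Wang et al., 2021a).
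2. A lower bound matching the exponent $\sqrt H\log(1/\lambda_0)$, including its leading constant.
   **Context:** The amplification mechanism is adapted from Wang et al. (2021a). Here the algorithm must generate the harmful data itself.
3. Examples where adding $\varepsilon$-greedy exploration, or dropping the margin, makes the learning time exponential in $H$.
   **Context:** They are finite-horizon relatives of the counterexample of Tsitsiklis & Van Roy (1996).

## Abstract

Greedy LSVI is known to have regret $\tilde{\mathcal O}(H^3\sqrt{dK/\lambda_0})$ over $K$ episodes when its $d$-dimensional features are diverse and Bellman complete. We replace completeness with linearity of $Q^*$ and a margin condition. The same rate then holds after a burn-in of $(30/\lambda_0)^{\sqrt H}$ episodes, up to polynomial factors. The burn-in cannot be avoided by this algorithm. For inverse-polynomial gaps, the logarithm of its worst-case total regret is asymptotic to $\sqrt H\log(1/\lambda_0)$ as $H\to\infty$ and $\lambda_0\to0$. The cost comes from the agent's own outdated actions: discarding old data makes it polynomial, while random exploration can make it exponential in $H$.

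## 1 INTRODUCTION

Exploration is not always necessary. In linear contextual bandits, diverse contexts give a greedy learner all the information it needs (Bastani et al., 2021; Kannan et al., 2018). Civitavecchia & Papini (2025) extended this principle to Markov Decision Processes (MDPs), proving sublinear regret for greedy LSVI. They assume *Bellman completeness*: the backup of every admissible linear function is linear. This has no counterpart in the bandit results, which only need the target function to be linear.

Completeness protects value iteration from off-policy data. Without it, each backup can multiply the error by about $\lambda_0^{-1/2}$, and order $\lambda_0^{-H}$ samples may be needed to compensate. On-policy backups do not amplify errors (Tsitsiklis & Van Roy, 1997). Greedy LSVI sits between these cases. Every action it takes is on-policy at that moment, but it stays in the dataset after the policy has changed. This suggests our question:

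*How much does an exploration-free agent pay for remembering its own mistakes?*

The answer is neither polynomial nor exponential in the horizon. The policy settles from the last step backwards. Each settled step leaves outdated samples, which amplify errors until newer samples dilute them. Meanwhile the earlier steps keep making mistakes, and leave even more outdated samples. We show that this feedback lasts $(1/\lambda_0)^{(1+o(1))\sqrt H}$ episodes in the worst case.

Section 2 fixes the setting and Section 3 states the results. Section 4 proves the upper bound from two lemmas. Section 5 discusses related works, and Section 6 analyzes one-dimensional examples. All remaining proofs are in the Appendix.

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. Logarithms are natural unless a base is shown.

### 2.1 Markov Decision Processes

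We consider an MDP with horizon $H$, measurable state space, finitely many actions, deterministic rewards $r_h(s,a)\in[-1,1]$ and initial distribution $\mu$. Policies are deterministic and Markov. The law of $s_h$ under $\pi$ is $\rho_h^\pi$. The optimal value functions are $Q_h^*$ and $V_h^*$, with $V^*_{H+1}=0$, and $\pi^*$ is an optimal policy. If $\pi^k$ is played in episode $k$, the regret is

$$R(K):=\sum_{k=1}^K\mathbb E_{s\sim\mu}\big[V_1^*(s)-V_1^{\pi^k}(s)\big]=\sum_{k=1}^K\sum_{h=1}^H\mathbb E_{s\sim\rho_h^{\pi^k}}\big[V_h^*(s)-Q_h^*(s,\pi_h^k(s))\big].\tag{1}$$

It is nondecreasing in $K$, and we call its limit $R(\infty)$.

### 2.2 Linear Realizability

The agent knows a feature map $\phi$ into $\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$. The admissible parameters form the closed convex set

$$\mathcal W=\{w:|\langle\phi(s,a),w\rangle|\le H\text{ for all }s,a\}.$$

**Assumption 2.1 (Realizability).** *For each $h$ there is $w_h^*$ with $Q_h^*=\langle\phi,w_h^*\rangle$.*

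Necessarily $w_h^*\in\mathcal W$. Bellman completeness implies this assumption (Zanette et al., 2020).

## 3 GREEDY LEARNING

### 3.1 Algorithm

We study the algorithm of Civitavecchia & Papini (2025), with ridge parameter $1$ as in their analysis. Our index $k$ counts *completed* episodes. Let $\phi_h^t=\phi(s_h^t,a_h^t)$ and $\widehat V^k_{H+1}=0$. Ties are broken by any fixed rule.

> **Algorithm 1** Greedy LSVI
>
> For $k=0,1,2,\dots$
>
> 1. For $h=H,\dots,1$, compute
>    - $\Sigma_{k,h}=I+\sum_{t\le k}\phi_h^t(\phi_h^t)^\top$,
>    - $\widetilde w_h^k=\Sigma_{k,h}^{-1}\sum_{t\le k}\phi_h^t\,[r_h(s_h^t,a_h^t)+\widehat V_{h+1}^k(s_{h+1}^t)]$,
>    - $\widehat w_h^k=\arg\min_{w\in\mathcal W}\|w-\widetilde w_h^k\|_{\Sigma_{k,h}}$,
>    - $\widehat V_h^k=\max_a\langle\phi(\cdot,a),\widehat w_h^k\rangle$.
> 2. In episode $k+1$, play $a_h\in\arg\max_a\langle\phi(s_h,a),\widehat w_h^k\rangle$ at each step.

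### 3.2 Assumptions

A policy is *greedy* if, at each step $h$, it maximizes $\langle\phi(s,\cdot),w_h\rangle$ for some $w_h\in\mathcal W$.

**Assumption 3.1 (Diversity).** *There is $\lambda_0>0$ such that, for every greedy $\pi$ and every $h$,*

$$\mathbb E_{s\sim\rho_h^\pi}\big[\phi(s,\pi_h(s))\phi(s,\pi_h(s))^\top\big]\succeq\lambda_0I.$$

Taking traces gives $d\le1/\lambda_0$. Assumption 3.2 of Civitavecchia & Papini (2025), which we call *strong diversity*, asks for more. It requires the inequality for every policy and every $w\in\mathcal W$, with the integrand multiplied by the indicator that $\pi_h(s)$ is greedy for $w$. Our upper bound uses the weaker condition, and our main lower bound satisfies the stronger one.

Next, with $\min\emptyset=\infty$, define

$$\operatorname{gap}_h(s)=\min\{V_h^*(s)-Q_h^*(s,a):\phi(s,a)\ne\phi(s,\pi_h^*(s))\}.$$

**Assumption 3.2 (Margin).** *There is $\Delta>0$ such that $\mathbb P_{s\sim\rho_h^\pi}(\operatorname{gap}_h(s)<\Delta)\le\lambda_0/H$ for every greedy $\pi$ and every $h$.*

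This holds under a *hard gap*, meaning $\operatorname{gap}_h(s)\ge\Delta$ everywhere. It also holds, with $\Delta=\lambda_0/(CH)$, if $\mathbb P_{s\sim\rho^\pi_h}(\operatorname{gap}_h(s)\le x)\le Cx$ for all $x>0$. The latter is the analogue of the margin condition of Bastani et al. (2021). The algorithm knows neither $\lambda_0$ nor $\Delta$.

### 3.3 Regret of LSVI without Completeness

**Theorem 3.3.** *Suppose Assumptions 2.1, 3.1 and 3.2 hold, and let $\delta\in(0,1)$. There are numbers*

$$T=\tilde{\mathcal O}\Big(\frac{H^{9/2}d}{\lambda_0\Delta^2}+\frac{H^2}{\lambda_0^2}\Big),\qquad K^\star=T\Big(\frac{30}{\lambda_0}\Big)^{\sqrt H},$$

*independent of $K$, such that with probability at least $1-\delta$, for all $K$,*

$$R(K)=\mathcal O\bigg(H^3\sqrt{\frac{dK\log(6HK/\delta)}{\lambda_0}}+\frac{H^2K^\star}{\lambda_0}\bigg).$$

*Under a hard gap, on the same event, $R(\infty)\le4HK^\star$.*

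The first term is the rate previously obtained under completeness. The next result shows that the exponent in the second term is sharp.

**Theorem 3.4.** *For every integer $m\ge3$ there are $\bar\lambda>0$ and $\bar H$ such that the following holds for all $\lambda_0\in(0,\bar\lambda]$ and $H\ge\bar H$. There is a finite MDP with two actions and $d=5m+1$ that satisfies realizability, strong diversity with constant $\lambda_0$, and a hard gap $(\lambda_0/H)^9$. On this MDP, with probability at least $4/5$, Algorithm 1 suffers*

$$R(\infty)\ge(1/\lambda_0)^{\left(1-\frac5{2m}\right)\sqrt H}.$$

Let $\mathcal R(H,\lambda_0)$ be the supremum of the median of $R(\infty)$ over realizable MDPs with horizon $H$, diversity $\lambda_0$ and hard gap $(\lambda_0/H)^9$.

**Corollary 3.5.** *Under either notion of diversity, as $H\to\infty$ and $\lambda_0\to0$ at arbitrary relative rates,*

$$\frac{\log\mathcal R(H,\lambda_0)}{\sqrt H\,\log(1/\lambda_0)}\longrightarrow1.$$

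### 3.4 Forgetting

The superpolynomial cost is due to the algorithm's memory. To see this, run $H$ phases of $T$ episodes. The first phase is greedy for zero weights. After each phase, perform the backward pass on that phase's data alone and adopt the resulting greedy policy. Keep the final policy forever.

**Proposition 3.6.** *Assume realizability, diversity and a hard gap, and take $T$ from Theorem 3.3 with $\delta/H$ in place of $\delta$. With probability at least $1-\delta$, this variant has $R(\infty)\le2H^2T$.*

This is a version of the familiar layer-by-layer argument under a gap (Du et al., 2020), included for comparison.

## 4 ANALYSIS

We prove Theorem 3.3 from two lemmas, established in Appendices A and B. Define

$$u_h^k=\widehat w_h^k-w_h^*,\qquad \eta_h^t=r_h(s_h^t,a_h^t)+V_{h+1}^*(s_{h+1}^t)-Q_h^*(s_h^t,a_h^t),$$

$$L_k=\log\frac{6Hk}{\delta},\qquad\beta_k=3H\sqrt{dL_k},\qquad\alpha=\frac{\lambda_0^2}{32H^2},\qquad k_0=\Big\lceil\frac1\alpha\log\frac{8Hd}{\alpha\delta}\Big\rceil.$$

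The first lemma collects all the concentration we need.

**Lemma 4.1.** *Under the assumptions of Theorem 3.3, suppose each episode uses a greedy policy determined by the earlier episodes. With probability at least $1-\delta$, for all $k\ge k_0$ and all $h$:*

1. *$\Sigma_{k,h}\succeq(\lambda_0k/2)I$;*
2. *at most $2\lambda_0k/H$ indices $t\le k$ have $\operatorname{gap}_h(s_h^t)<\Delta$;*
3. *$\big\|\sum_{t\le k}\phi_h^t\eta_h^t-w_h^*\big\|_{\Sigma_{k,h}^{-1}}\le\beta_k$.*

Call a weight $w$ *accurate* at step $h$ if $\|w-w_h^*\|_2<\Delta/2$. Let $M_{k,h}$ count the episodes, among the first $k$, whose step $h$ was played with an inaccurate weight. The second lemma shows that this count controls the amplification of a backup.

**Lemma 4.2.** *On the event of Lemma 4.1, let $k\ge k_0$. Then $\|u_H^k\|_{\Sigma_{k,H}}\le\beta_k$. If $h<H$ and $\widehat w_{h+1}^k$ is accurate, then*

$$\|u_h^k\|_{\Sigma_{k,h}}\le\beta_k+\Big(1+\frac4H+\frac{2M_{k,h+1}}{\lambda_0k}\Big)^{1/2}\|u_{h+1}^k\|_{\Sigma_{k,h+1}}.$$

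*Proof of Theorem 3.3.* Work on the event of Lemma 4.1. Suppose $k\ge k_0$ and $\widehat w^k_{h'}$ is accurate for all $h'>h$. Unrolling Lemma 4.2, and using $(1+4/H)^H\le e^4$ and item 1 of Lemma 4.1, gives

$$\|u_h^k\|_2^2\le\frac{18e^4H^4dL_k}{\lambda_0k}\prod_{h'>h}\Big(1+\frac{2M_{k,h'}}{\lambda_0k}\Big).\tag{2}$$

Set $a=\log(30/\lambda_0)$. Let $T$ be the smallest integer $T\ge k_0$ such that

$$T>\frac{72e^4H^4d\,(L_T+a\sqrt H)}{\lambda_0\Delta^2},\tag{3}$$

and let $T_i=Te^{a\sqrt i}$, so that $T_H=K^\star$. We prove by induction on $i\in[H]$ that *$\widehat w^k_{H+1-i}$ is accurate for every $k\ge T_i$.*

Assume this for all $j<i$, and fix $k\ge T_i$. Then (2) applies at $h=H+1-i$, and $M_{k,H+1-j}\le\lceil T_j\rceil\le2T_j$ for $j<i$. Put $\gamma=a/(2\sqrt i)$. Since $\sqrt i-\sqrt j\ge(i-j)/(2\sqrt i)$, we have $T_j/k\le e^{-\gamma(i-j)}$. The logarithm of the product in (2) is therefore at most

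$$\sum_{l\ge1}\log\Big(1+\frac4{\lambda_0}e^{-\gamma l}\Big)\le\frac1\gamma\int_0^\infty\log\Big(1+\frac4{\lambda_0}e^{-x}\Big)dx\le\frac{\log^2(4/\lambda_0)+4}{2\gamma}\le\frac{a^2}{2\gamma}=a\sqrt i.$$

The first inequality is by monotonicity. The second uses $\log(1+e^v)\le v_++e^{-|v|}$, and the third uses $a\ge\log(4/\lambda_0)+2$. Since $L_k/k$ is decreasing, (2) and (3) yield

$$\|u_h^k\|_2^2\le\frac{18e^4H^4d\,(L_T+a\sqrt i)}{\lambda_0\,Te^{a\sqrt i}}\;e^{a\sqrt i}<\frac{\Delta^2}4.$$

This completes the induction, including the case $i=1$, where the product is empty.

All weights are thus accurate for $k\ge K^\star$. Under a hard gap, accurate weights select optimal actions. Each of the first $\lceil K^\star\rceil$ episodes costs at most $2H$, which proves the last claim.

In general, for $k\ge4HK^\star/\lambda_0$ the product in (2) is at most $(1+1/H)^H\le e$. By (1) and greediness, episode $k+1$ then costs at most

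$$2\sum_{h=1}^H\|u_h^k\|_2=\mathcal O\Big(H^3\sqrt{\frac{dL_k}{\lambda_0k}}\Big).$$

Summing over these episodes, and charging $2H$ to each earlier one, gives the first claim. □

## 5 RELATED WORKS

The closest work is Civitavecchia & Papini (2025), from which we take the algorithm and the setting. To our knowledge, no bound subexponential in $H$ was available for their algorithm without exact or approximate completeness.

### 5.1 Exploration-Free Learning

Greedy linear bandits are analyzed by Bastani et al. (2021), Kannan et al. (2018) and Kim & Oh (2024). They involve no bootstrapping, so old data cannot amplify errors. For MDPs, Duan & Wainwright (2024) obtain logarithmic regret under stability conditions, using an exploration phase followed by greedy play. Liang et al. (2026) study pure exploitation when the only unknown is an exogenous process.

### 5.2 Realizability and Error Amplification

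Linear $Q^*$ alone does not permit sample-efficient learning (Weisz et al., 2021), even with a constant gap (Wang et al., 2021b). Polynomial guarantees under a gap use purpose-built algorithms, together with simulators (Du et al., 2020), state revisiting (Li et al., 2021), or low-variance or hypercontractivity conditions (Wang et al., 2021b).

The stability of on-policy projected backups is classical (Tsitsiklis & Van Roy, 1997). Wang et al. (2021a) show that offline least-squares evaluation is stable under low distribution shift, and that coverage alone allows exponential amplification. Lemma 4.2 is a pathwise version of their stability principle for control. Our lower bound borrows their use of a sum of basis vectors that appears in the regression targets but never in the data. In their setting the distribution shift is fixed in advance. In ours it is created and then diluted by the learner, which produces the exponent $\sqrt H$.

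Finally, old replay data are known empirically to hurt performance (Fedus et al., 2020). Kumar et al. (2020) prove an exponential iteration lower bound for Q-learning with replay, using approximately realizable features.

## 6 EXAMPLES

We illustrate the theory on synthetic MDPs that are simple enough to analyze without simulation. They have $d=1$ and satisfy Assumption 3.1 with $\lambda_0=1/4$, although not strong diversity.

**A deterministic corridor.** There is one state per step. The *good* action has feature $1$ and reward $0$. The *bad* action has feature $1/2$ and reward $-1/2$. Both receive an extra reward of $1$ at step $H$. Thus $w_h^*=1$ and the hard gap is $1/2$. Even this problem exhibits the exponent $\sqrt H$.

**Proposition 6.1.** *Let $H\ge3$ and break ties toward the bad action. In the corridor, Algorithm 1 satisfies*

$$\tfrac12\big(e^{\sqrt{(H-2)/10}}-1\big)\le R(\infty)\le\operatorname{poly}(H)\cdot120^{\sqrt H}.$$

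**Greedy versus $\varepsilon$-greedy.** Suppose each action is replaced, independently with probability $\varepsilon$, by a uniformly random one. The off-policy data are then never diluted, and the learned policy itself stays wrong for exponentially long.

**Proposition 6.2.** *In the corridor with $\varepsilon$-greedy data collection, with probability at least $1-(e^{\varepsilon(H-1)/16}-1)^{-1}$, the weight $\widehat w_1^k$ strictly prefers the bad action for all $1\le k<e^{\varepsilon(H-1)/40}-1$.*

**Ties.** Theorem 3.3 also fails if the margin assumption is removed.

**Proposition 6.3.** *There are universal constants $c,K'>0$ with the following property. For every $H\ge4$ there is a realizable MDP with $d=1$ and $\lambda_0=1/4$ on which Algorithm 1 has $\mathbb E[R(K)]\ge cK$ whenever $K'\le K\le\frac14(21/20)^{H-3}$.*

## 7 CONCLUSION

With diverse features and a margin, greedy LSVI learns without Bellman completeness. It pays for its past mistakes through a burn-in whose worst-case logarithm is $(1+o(1))\sqrt H\log(1/\lambda_0)$.

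Two questions remain. Our leading constant is sharp in the joint limit, on instances with inverse-polynomial gaps, and we have not determined it for fixed $\lambda_0$ and $\Delta$. It would also be useful to know how gradual down-weighting of old episodes interpolates between Corollary 3.5 and Proposition 3.6.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3):1329–1349, 2021.

L. Civitavecchia and M. Papini. Exploration-free reinforcement learning with linear function approximation. *Reinforcement Learning Journal*, 2025.

S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

Y. Duan and M. J. Wainwright. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233, 2024.

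W. Fedus, P. Ramachandran, R. Agarwal, Y. Bengio, H. Larochelle, M. Rowland, and W. Dabney. Revisiting fundamentals of experience replay. In *ICML*, 2020.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In *NeurIPS*, 2018.

S.-J. Kim and M. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. In *NeurIPS*, 2024.

A. Kumar, A. Gupta, and S. Levine. DisCor: Corrective feedback in reinforcement learning via distribution correction. In *NeurIPS*, 2020.

G. Li, Y. Chen, Y. Chi, Y. Gu, and Y. Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. In *NeurIPS*, 2021.

H. Liang, J. Cheng, S. R. Sinclair, and Y. Du. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694, 2026.

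J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? In *ICLR*, 2021a.

Y. Wang, R. Wang, and S. M. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. In *NeurIPS*, 2021b.

G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. In *ICML*, 2020.

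# Supplementary Materials

## A Proof of Lemma 4.1

We use two published inequalities.

**Proposition A.1** (Tropp, 2012, Theorem 7.1). *If $Z_1,\dots,Z_k$ are symmetric $d\times d$ martingale differences with $Z_t^2\preceq I$, then $\mathbb P(\lambda_{\max}(\sum_tZ_t)\ge x)\le de^{-x^2/(8k)}$.*

**Proposition A.2** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $\phi_t$ be predictable, let $\eta_t$ be adapted and conditionally $H$-sub-Gaussian, and let $\Sigma_k=I+\sum_{t\le k}\phi_t\phi_t^\top$. With probability at least $1-\delta'$, for all $k$,*

$$\Big\|\sum_{t\le k}\phi_t\eta_t\Big\|^2_{\Sigma_k^{-1}}\le H^2\big(\log\det\Sigma_k+2\log(1/\delta')\big).$$

*Proof of Lemma 4.1.* Let $\mathbb E_{t-1}$ condition on the first $t-1$ episodes. Apply Proposition A.1 to $Z_t=\mathbb E_{t-1}[\phi_h^t(\phi_h^t)^\top]-\phi_h^t(\phi_h^t)^\top$. By Assumption 3.1, item 1 fails at a given $(k,h)$ with probability at most $de^{-\lambda_0^2k/32}$. By Assumption 3.2 and the Azuma–Hoeffding inequality, item 2 fails with probability at most $e^{-\lambda_0^2k/(2H^2)}$. Both bounds are at most $de^{-\alpha k}$. Their sum over $h$ and $k\ge k_0$ is at most $4Hde^{-\alpha k_0}/\alpha\le\delta/2$.

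Given the history up to $(s_h^t,a_h^t)$, the variable $\eta_h^t$ is centered and lies in an interval of length $2H$. It is therefore $H$-sub-Gaussian. Apply Proposition A.2 at every step with $\delta'=\delta/(3H)$. Since $\det\Sigma_{k,h}\le(1+k)^d$, we obtain

$$\Big\|\sum_{t\le k}\phi_h^t\eta_h^t\Big\|_{\Sigma_{k,h}^{-1}}\le H\sqrt{2dL_k}.$$

Assumption 3.1 and $|Q_h^*|\le H$ give $\|w_h^*\|_2^2\le H^2/\lambda_0$. By item 1 and $k_0\ge2/\lambda_0^2$, it follows that $\|w_h^*\|_{\Sigma_{k,h}^{-1}}\le H$. Since $L_k\ge1$, item 3 follows from the triangle inequality. □

## B Proof of Lemma 4.2

Let $D_t=(\widehat V_{h+1}^k-V_{h+1}^*)(s_{h+1}^t)$. By realizability,

$$\widetilde w_h^k-w_h^*=\Sigma_{k,h}^{-1}\Big(\sum_{t\le k}\phi_h^t\eta_h^t-w_h^*+\sum_{t\le k}\phi_h^tD_t\Big).$$

Projection onto the convex set $\mathcal W\ni w_h^*$ does not increase the $\Sigma_{k,h}$-distance to $w_h^*$. Moreover, $\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq I$ for every matrix $\Phi$. Hence

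$$\|u_h^k\|_{\Sigma_{k,h}}\le\beta_k+\Big(\sum_{t\le k}D_t^2\Big)^{1/2}.\tag{4}$$

For $h=H$ every $D_t$ is zero, which proves the first claim.

Now let $h<H$. An accurate weight misestimates every action value by less than $\Delta/2$. At a state with gap at least $\Delta$, all its greedy actions therefore have the same feature as the optimal action.

Call $t$ *clean* if $\operatorname{gap}_{h+1}(s_{h+1}^t)\ge\Delta$ and step $h+1$ of episode $t$ was played with an accurate weight. For a clean $t$, the recorded action, the currently greedy action and the optimal action share one feature. Thus $D_t=\langle\phi_{h+1}^t,u_{h+1}^k\rangle$, and

$$\sum_{t\text{ clean}}D_t^2\le\|u_{h+1}^k\|^2_{\Sigma_{k,h+1}}.$$

At most $M_{k,h+1}+2\lambda_0k/H$ indices are not clean. Each of them satisfies

$$D_t^2\le\|u_{h+1}^k\|_2^2\le\frac2{\lambda_0k}\|u_{h+1}^k\|^2_{\Sigma_{k,h+1}}.$$

Substituting both bounds in (4) completes the proof. □

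## C Proof of Theorem 3.4

The construction carries a small sampling error backwards from the end of the episode. Where this error is large enough, it lures the agent into a detour, and the recorded detour amplifies future errors. We use detours at $m$ scales, so that some scale remains nearly maximally harmful as the records are diluted.

Write $\lambda=\lambda_0$ and set

$$\nu=\frac\lambda H,\qquad q=\lambda^{1/(2m)},\qquad\kappa=\frac1{5m},\qquad\theta=\frac{\nu^7}{64},\qquad\tau=\frac{\kappa\theta}{16},\qquad p=\frac{1/10-5m\lambda}{10m}.$$

Throughout, $\lambda$ is sufficiently small and $H$ sufficiently large, each in terms of $m$ alone. In particular, $p\ge1/(200m)$ and $q\le\min\{\kappa/768,\,p/16\}$.

### C.1 The MDP

Let $\mathcal C=\mathbb Z_5\times[m]$. Coordinates are indexed by $\{0\}\cup\mathcal C$, with basis vectors $\mathbf e_0$ and $\mathbf e_c$. For $c=(g,i)$, call $g$ its *class*, and put $y_c=q^i$ and $c^+=(g+1,i)$. Fix any $c_0\in\mathcal C$.

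A state *shows* a vector if both actions have that feature and identical effects. The initial state selects one of the following routes. Each state records its route, its step, and the branch taken in the current gadget, if any.

- **Base route**, with probability $9/10$. It shows $\mathbf e_0$ at every step.
- **Chain $c\in\mathcal C$**, with probability $\lambda$ each. It shows $\mathbf e_c$ at steps $1,\dots,H-2$ and $\mathbf e_{c_0}$ at step $H-1$. At step $H$ it shows $\pm\mathbf e_0$, according to a fair coin.
- **Track $(c,\sigma)\in\mathcal C\times\{\pm1\}$**, with probability $p$ each. It shows $\mathbf e_c$ at steps $H-1$ and $H$. For each $h\in\{3,\dots,H-4\}$ congruent to the class of $c$, it contains *gadget $h$*, which occupies steps $h-2,\dots,h+2$. Elsewhere it shows $0$.

Gadget $h$ begins at step $h-2$ with a choice between *skip*, with feature $\nu\theta\mathbf e_0$, and *enter*, with feature $\sigma\nu\mathbf e_{c^+}$. After *skip*, the next four states show $0$. After *enter*, they are as follows.

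| Step | State |
|---|---|
| $h-1$ | shows $0$ |
| $h$ | shows $-\sigma y_c\mathbf e_c$ |
| $h+1$ | choice between *safe*, with feature $-\tau\mathbf e_0$, and *hidden*, with feature $-\sigma\kappa\sum_{c'\in\mathcal C}\mathbf e_{c'}$ |
| $h+2$ | shows $0$ |

The rewards are

$$r_h(s,a)=\langle\phi(s,a),\mathbf e_0\rangle-\mathbb E\big[\max_{a'}\langle\phi(s',a'),\mathbf e_0\rangle\,\big|\,s,a\big],$$

with the second term omitted at $h=H$. They lie in $[-1,1]$, and backward induction gives $w_h^*=\mathbf e_0$. The optimal actions are *skip* and *hidden*. Their gaps are $\nu\theta$ and $\tau$, both at least $\nu^9$.

At every step and under every policy, each basis vector is shown with probability at least $\lambda$. At such states, both actions are greedy for every weight. This proves strong diversity.

All features have $\ell_1$-norm at most $1$ and all basis vectors occur, so $\mathcal W=[-H,H]^d$. The routes and coins are i.i.d. across episodes and do not depend on the actions.

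### C.2 The Estimates

After $k$ episodes, let $n_0$ and $n_c$ count the visits to the base route and to chain $c$. Let $S_k$ be the sum of the observed coins and $z_k$ its sign, with $z_k=1$ if $S_k=0$. Let $N_{h,c,\sigma}$ count the entries into gadget $h$ on track $(c,\sigma)$; it is zero if there is no such gadget. Put $N_{h,c}=\sum_\sigma N_{h,c,\sigma}$. Let $E_{h,c}\le k$ count the *enter* actions taken at step $h$ with feature $\pm\nu\mathbf e_c$. Suppressing $k$, write

$$b_h=\langle\widehat w_h^k,\mathbf e_0\rangle,\qquad b_{H+1}=1,\qquad x_{h,c}=z_k\langle\widehat w_h^k,\mathbf e_c\rangle,\qquad Y_h=\sum_{c\in\mathcal C}x_{h,c}.$$

**Lemma C.1.** *Suppose the first episode follows the base route. Then the hidden action is never played. For every $k\ge1$, all $x_{h,c}$ are nonnegative, and*

$$\frac{n_0}{n_0+1}\,b_{h+1}\le b_h\le1,\qquad x_{H-2,c}\ge\frac{n_c}{n_c+1}\cdot\frac{b_H|S_k|}{k+1}.\tag{5}$$

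*Moreover, for $h\le H-3$,*

$$x_{h,c}=\min\Big\{H,\ \frac{n_cx_{h+1,c}+y_c\sum_\sigma N_{h,c,\sigma}\psi_{h,\sigma}}{1+n_c+y_c^2N_{h,c}+\nu^2E_{h,c}}\Big\},\tag{6}$$

*where $\psi_{h,z_k}=\min\{\kappa Y_{h+1},\tau b_{h+1}\}$ and $\psi_{h,-z_k}=\kappa Y_{h+1}$.*

*Proof.* We use induction on $k$. Suppose *hidden* was not played in the first $k$ episodes, as is true for $k=1$. Every recorded feature is then a multiple of a basis vector. The covariance matrices are diagonal, and the projection clips each coordinate to $[-H,H]$.

In coordinate $0$, the base route has regression target $b_{h+1}$. Every other recorded feature $v\mathbf e_0$ with $v\neq0$ has target $v$. Thus

$$b_h=\frac{n_0b_{h+1}+A_h}{1+n_0+A_h}\quad\text{for some }A_h\ge0.$$

This gives the first part of (5). Since $n_0\ge1$, we also have $b_h\ge b_{h+1}/2>0$.

At step $H$, all coordinates in $\mathcal C$ are zero. At step $H-1$, only $c_0$ can be nonzero, and it equals $b_HS_k$ divided by one plus its number of samples. Every chain uses this value as its target at step $H-2$. Neither step is clipped, and the second part of (5) follows.

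For $h\le H-3$, coordinate $c$ has three kinds of samples. Chain $c$ has target $z_kx_{h+1,c}$. The action *enter* has target $0$. The state showing $-\sigma y_c\mathbf e_c$ has target $\max\{-\tau b_{h+1},-\sigma z_k\kappa Y_{h+1}\}$. When $Y_{h+1}\ge0$, multiplying this last target by $-\sigma z_ky_c$ gives $y_c\psi_{h,\sigma}\ge0$. Backward induction on $h$ now proves (6) and nonnegativity.

Suppose episode $k+1$ enters gadget $h$ on track $(c,\sigma)$. Greediness requires $\sigma z_kx_{h-2,c^+}\ge\theta b_{h-2}>0$, so $\sigma=z_k$. The class of $c^+$ is $h+1$, so $N_{h',c^+}=0$ for $h'\in\{h-2,h-1,h\}$. By (6),

$$Y_{h+1}\ge x_{h+1,c^+}\ge x_{h-2,c^+}\ge\theta b_{h+1}/8.$$

The estimated value of *hidden* is therefore $-\kappa Y_{h+1}\le-2\tau b_{h+1}$. This is strictly below the estimated value $-\tau b_{h+1}$ of *safe*, which completes the induction. □

### C.3 A Good Event

Set

$$J=2m-4,\qquad D=\frac{J(J-1)}2,\qquad\bar r=\lfloor(J-1)\sqrt H\rfloor,\qquad k_1=\lceil\nu^{-4}\rceil,\qquad t_r=\nu^{-10}q^{-(r-J)_+}.$$

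Starting from $h=H-4$ and moving backwards, group the gadget indices into consecutive *blocks* $r=1,\dots,\bar r$, of sizes $\lceil r/D\rceil+1$. For large $H$ we have $\bar r>J$, and the blocks fit because

$$\frac{\bar r(\bar r+1)}{2D}+2\bar r\le\Big(1-\frac1J\Big)H+\mathcal O(J\sqrt H)\le H-6.$$

Call $k$ *loud* if $|S_k|\ge\nu^2\sqrt k$. A *window* is an integer interval $I=[2^lk_1,2^{l+1}k_1)$ with $l\ge0$ and $2^{l+1}k_1\le t_{\bar r}$.

**Lemma C.2.** *With probability at least $4/5$, all of the following hold.*

1. *The first episode follows the base route.*
2. *For all $k\ge k_1$ and all $c$, we have $n_0\ge k/2$ and $\lambda k/2\le n_c\le2\lambda k$.*
3. *At least half of the indices in each window are loud.*
4. *For each window $I$ and each $c$, at least $p|I|/4$ loud indices $k\in I$ are followed by an episode on track $(c,z_k)$.*

*Proof.* Item 1 has probability $9/10$. We show that the other failure probabilities vanish as $\lambda\to0$, uniformly in $H$.

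For item 2, Hoeffding's inequality gives the bound $2d\sum_{k\ge\lambda^{-4}}e^{-\lambda^2k/2}$, which vanishes.

For item 3, fix $k\ge k_1$. Each episode observes a coin with probability $5m\lambda$. By Hoeffding's inequality, fewer than $\lambda k$ coins are observed with probability at most $e^{-\lambda^2k}\le\nu$. A sum of $n$ fair signs has atoms of mass at most $n^{-1/2}$. The interval $(-\nu^2\sqrt k,\nu^2\sqrt k)$ contains at most $3\nu^2\sqrt k$ integers. Hence

$$\mathbb P(k\text{ is not loud})\le\nu+3\nu^2/\sqrt\lambda\le4\nu.$$

By Markov's inequality, a given window fails with probability at most $8\nu$. There are at most $\log_2t_{\bar r}\le10\log_2(1/\nu)+\sqrt H\log_2(1/\lambda)$ windows. The total is at most $80\nu\log_2(1/\nu)+8\lambda\log_2(1/\lambda)$, which vanishes because $\nu\le\lambda$.

For item 4, the variables

$$\mathbb I\{k\text{ is loud}\}\,\big(\mathbb I\{\text{episode }k+1\text{ is on track }(c,z_k)\}-p\big)$$

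are martingale differences bounded by $1$. Their sum over $I$ is below $-p|I|/4$ with probability at most $e^{-p^2|I|/32}$. The sum of these bounds over $c$ and over windows vanishes, since the window lengths double and start from $k_1\ge\lambda^{-4}$. Outside these failures, item 3 implies item 4. □

We work on this event from now on.

### C.4 Amplification

Let $\bar x_{h,c}=\min\{x_{h,c},8\theta\}$ and $X_h=\max_c\bar x_{h,c}$. Let $\omega=(1+1/H)^{-1}$, so that $\omega^H\ge1/e$.

**Lemma C.3.** *Let $k\ge k_1$, $h\le H-3$ and $c=(g,i)$. Then*

$$\bar x_{h,c}\ge\omega\,\bar x_{h+1,c}.\tag{7}$$

*If also $N_{h,c}\ge q^{j+1}k$, then*

$$\bar x_{h,c}\ge\omega\min\big\{8\theta,\ q^{-f(i,j)}X_{h+1}\big\},\qquad f(i,j):=\min\{i-1,\ 2m-2-i-j\}.\tag{8}$$

*Proof.* Since $n_0\ge k_1/2\ge2H$, (5) gives $b_{h'}\ge1/2$ at every step $h'$. Therefore

$$\psi_{h,\sigma}\ge\kappa\min\{Y_{h+1},\theta/32\}\ge\kappa X_{h+1}/256\ge3qX_{h+1}.$$

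Also, $1+\nu^2E_{h,c}\le(\nu^4+\nu^2)k\le\nu k/2\le n_c/H$. So (6) implies

$$\bar x_{h,c}\ge\omega\min\Big\{8\theta,\ \frac{n_c\bar x_{h+1,c}+3qy_cN_{h,c}X_{h+1}}{n_c+y_c^2N_{h,c}}\Big\}.$$

As $y_c\le q$, we have $3qX_{h+1}\ge y_c\bar x_{h+1,c}$, which proves (7).

For (8), drop the first term of the numerator and bound the denominator by $3\max\{\lambda k,y_c^2N_{h,c}\}$. The fraction is then at least

$$q\min\Big\{\frac{y_cN_{h,c}}{\lambda k},\frac1{y_c}\Big\}X_{h+1}.$$

Substituting $y_c=q^i$, $\lambda=q^{2m}$ and $N_{h,c}\ge q^{j+1}k$ gives (8). □

We need two properties of $f$:

- **(F1)** $f(i,1)\ge0$ for every $i\in[m]$, because $m\ge3$.
- **(F2)** For $j\in[J]$, the scale $i=m-\lceil(j+1)/2\rceil$ lies in $[m]$ and satisfies $f(i,j)\ge(J-j)/2$.

**Lemma C.4.** *Let $h$ belong to block $r$, and let $c$ have class $h\bmod5$.*

1. *For every loud $k\in[k_1,t_r]$, the policy $\pi^{k+1}$ enters gadget $h$ on track $(c,z_k)$.*
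2. *For every $k\ge2k_1$, we have $N_{h,c}\ge q\min\{k,t_r\}$ after $k$ episodes.*

*Proof.* First, item 1 implies item 2 for the same $h$. The last window whose right endpoint is at most $\min\{k,t_r\}$ has length greater than $\min\{k,t_r\}/4$. By item 4 of Lemma C.2, it produces at least $(p/16)\min\{k,t_r\}$ entries, and $p/16\ge q$.

We prove item 1 by backward induction on $h$. Since $b_{h-2}\le1$, it suffices to show $x_{h-2,c^+}>\theta$. At a loud $k\ge k_1$, (5) and $b_H\ge1/2$ give, for all $c'\in\mathcal C$,

$$x_{H-2,c'}\ge\frac{\nu^2}{8\sqrt k}=8\theta\sqrt{\nu^{-10}/k}.\tag{9}$$

If $k\le\nu^{-10}$, then (7) and (9) give $x_{h-2,c^+}\ge8\theta/e>\theta$. This covers every block $r\le J$, and so starts the induction.

Otherwise $r>J$ and $k\ge2k_1$. Since $k\le t_r$, (9) gives

$$X_{H-2}\ge8\theta q^{(r-J)/2}.$$

Consider an index $h'>h$ in block $r-j$, where $j\ge0$. The induction hypothesis and $t_{r-j}\ge q^jt_r$ give

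$$N_{h',c'}\ge q\min\{k,t_{r-j}\}\ge q^{j+1}k\qquad\text{for all }c'\text{ of class }h'\bmod5.\tag{10}$$

For $j\in[J]$, (8) and (F2) then yield

$$X_{h'}\ge\omega\min\{8\theta,\ q^{-(J-j)/2}X_{h'+1}\}.$$

At all steps, (7) gives $X_{h'}\ge\omega X_{h'+1}$. Each block $r-j$ with $j\in[J]$ contains at least $(r-J)/D$ indices other than $h+1$. Since $\sum_{j\in[J]}(J-j)=D$, the gains at these indices multiply to at least $q^{-(r-J)/2}$. Every gain is at least $1$, so iterating from step $H-2$ down to step $h+2$ gives

$$X_{h+2}\ge\omega^{H-4-h}\min\{8\theta,\ q^{-(r-J)/2}X_{H-2}\}=8\theta\,\omega^{H-4-h}.$$

Finally, $h+1$ lies in block $r$ or $r-1$, and $c^+$ has class $h+1$. By (10), $N_{h+1,c^+}\ge q^2k$. Then (8) and (F1) give $\bar x_{h+1,c^+}\ge\omega X_{h+2}$. Three applications of (7) yield

$$x_{h-2,c^+}\ge8\theta\,\omega^{H-h}\ge8\theta/e>\theta.\qquad\square$$

*Proof of Theorem 3.4.* Fix a gadget in block $\bar r$. The last window contains at least $t_{\bar r}/8$ loud indices $k$. For each of them, $\pi^{k+1}$ enters this gadget with probability at least $p$, and entering costs $\nu\theta$. By (1),

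$$R(\infty)\ge\frac{p\nu\theta\,t_{\bar r}}8=\frac{p}{512\,\nu^2}\,\lambda^{-(\bar r-J)/(2m)}.$$

For small $\lambda$, the prefactor is at least $1/\lambda$. Also $(\bar r-J)/(2m)\ge(1-\frac5{2m})\sqrt H-1$. The theorem follows. □

## D Other Proofs

*Proof of Corollary 3.5.* Apply Theorem 3.3 with $\delta=1/4$. Since $d\le1/\lambda_0$ and $\Delta=(\lambda_0/H)^9$,

$$\log\mathcal R(H,\lambda_0)\le\sqrt H\log(30/\lambda_0)+\mathcal O(\log(H/\lambda_0)).$$

The limit superior of the ratio is thus at most $1$. By Theorem 3.4, its limit inferior is at least $1-5/(2m)$ for every $m\ge3$. □

*Proof of Proposition 3.6.* Apply Lemma 4.1 to each phase, with failure probability $\delta/H$. We claim that the weights computed after phase $i$ are accurate at the last $i$ steps. By induction, phase $i$ plays its last $i-1$ steps with accurate weights, so $M_{T,h'}=0$ at those steps. Now apply (2) successively at $h=H,\dots,H+1-i$. Each product equals $1$, and (3) gives accuracy. The policy adopted after phase $H$ is therefore optimal. Each of the $HT$ earlier episodes costs at most $2H$. □

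The next lemma holds however the actions were chosen.

**Lemma D.1.** *In the corridor, after $k\ge1$ episodes, let $B_j$ count the bad actions taken at step $j$. If $\widehat w_h^k\ge0$, then $\widehat w_j^k\ge0$ for all $j\ge h$, and*

$$\sum_{j=h}^{H-1}B_j\le5(k+1)\log(k+1).$$

*Proof.* Let $G_j=k-B_j$. Put $v_j=\max\{\widehat w_{j+1}^k,\widehat w_{j+1}^k/2\}$ for $j<H$, and $v_H=1$. Then

$$\widetilde w_j^k=\frac{G_jv_j+\frac12B_j(v_j-\frac12)}{1+G_j+B_j/4},\qquad1-\widetilde w_j^k=\frac{1+(G_j+B_j/2)(1-v_j)}{1+G_j+B_j/4}.$$

All weights are thus below $1$, and a negative weight makes the weights at all earlier steps negative. If $\widehat w_h^k\ge0$, the weights at steps $j\ge h$ therefore lie in $[0,1)$ and are not clipped. Their errors $\xi_j=1-\widehat w_j^k\in(0,1]$ satisfy $\xi_H\ge1/(k+1)$ and

$$\xi_j\ge\frac{1+G_j+B_j/2}{1+G_j+B_j/4}\,\xi_{j+1}\ge\Big(1+\frac{B_j}{4(k+1)}\Big)\xi_{j+1}.$$

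Take logarithms, and use $\xi_h\le1$ and $\log(1+x)\ge4x/5$ on $[0,1/4]$. □

*Proof of Proposition 6.1.* The process is deterministic, so Theorem 3.3 gives the upper bound. It also shows that $\ell_h=\min\{k\ge1:\widehat w_h^k\ge0\}$ is finite.

The first $\ell_h$ episodes play the bad action at step $h$. Apply Lemma D.1 at $k=\ell_h$. For $j\ge h$ it gives $\ell_j\le\ell_h$, and hence $B_j\ge\ell_j$. Put $P_h=\sum_{j=h}^{H-1}\ell_j$ and $\Lambda=\log(1+P_1)$. For $h\le H-1$, the lemma gives $P_h\le10\ell_h\Lambda$, so

$$P_{h+1}=P_h-\ell_h\le P_h\,e^{-1/(10\Lambda)}.$$

It follows that $1\le P_{H-1}\le e^{\Lambda-(H-2)/(10\Lambda)}$, that is, $\Lambda^2\ge(H-2)/10$. Finally, $R(\infty)\ge P_1/2$. □

*Proof of Proposition 6.2.* In $k$ episodes, the number of bad actions forced by exploration at steps $1,\dots,H-1$ is binomial with mean $\varepsilon k(H-1)/2$. By Chernoff's bound, it is below half its mean with probability at most $e^{-\varepsilon k(H-1)/16}$. Summing over $k\ge1$ gives the stated failure probability.

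Outside this event, $\widehat w_1^k\ge0$ and Lemma D.1 imply $\varepsilon k(H-1)/4\le10k\log(k+1)$. This forces $k+1\ge e^{\varepsilon(H-1)/40}$. □

*Proof of Proposition 6.3.* Steps $1,\dots,H-2$ each have one state, with action features $1$ and $1/2$. The corresponding rewards are $-1$ and $-1/2$ at step $1$, and zero at the other steps. At step $H-1$, both actions have feature $1$ and reward $0$. A fair coin then selects a final state where both actions have feature and reward equal to the coin's value $\pm1$. Thus $w_1^*=-1$, $w_H^*=1$, all other $w_h^*$ vanish, and Assumption 3.1 holds with $\lambda_0=1/4$.

Let $S_k$ be the sum of the first $k$ coins. Then $\widehat w_{H-1}^k=kS_k/(k+1)^2$, and the weights at steps $2,\dots,H-2$ all have the sign of $S_k$. Consider the event that $S_t<0$ for all $t\in[k/4,3k/4]$ and $S_k>0$. By Donsker's theorem, its probability is at least a universal $c'>0$ for all large $k$.

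On this event, for large $k$, each step in $\{2,\dots,H-2\}$ has recorded feature $1/2$ some $B\ge k/4$ times. Before clipping, its backup multiplies the next weight by

$$\frac{k-B/2}{1+k-3B/4}\ge1+\frac{k/16-1}{k+1}\ge\frac{21}{20},$$

provided $k\ge84$. Since $\widehat w_{H-1}^k\ge1/(4k)$, we get $\widehat w_2^k>1$ whenever $k<\frac14(21/20)^{H-3}$. All regression targets at step $1$ are then positive. Hence $\widehat w_1^k>0$, and episode $k+1$ loses $1/2$. Summing over $k<K$ proves the claim with $c=c'/4$ and a sufficiently large $K'$. □
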